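\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\title{On Satisfying Locally Resilient Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\newtheorem{thm}{Theorem}
\newtheorem{propn}{Proposition}
\newtheorem{obs}{Observation}
\newtheorem{prob}{Problem}
\newtheorem{fact}{Fact}


\begin{document}
\maketitle

\begin{abstract}
Call a $k$-CNF formula \emph{$(k,w)$-resilient} if it stays satisfiable however
an adversary cuts every one of its clauses down to $w$ literals. This is a local
strengthening of the resilience of Kun and Reyzin, under which $k$-SAT for
$k\ge3$ is always NP-hard or vacuous. We show that the local notion has a
nontrivial boundary between tractability and hardness, and we locate it up to a
factor of $O(\sqrt{\log k})$. For fixed $w\le k$, a satisfying assignment of a
$(k,w)$-resilient formula can be found in polynomial time if $w\le\sqrt k/256$,
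and is NP-hard to find if $k\ge2$ and $w\ge K\sqrt{k\log k}$, where $K$ is an
absolute constant. Both results hold over every fixed alphabet, with the constant
$256$ depending on the alphabet. For hypergraph $2$-coloring, the corresponding
boundary is instead at $w=\Theta(k)$.
\end{abstract}

\section{Introduction and related work}

A satisfiable instance of a constraint satisfaction problem (CSP) may be so far
from unsatisfiable that no limited change to it destroys all of its solutions.
Kun and Reyzin~\cite{KR14} called such instances \emph{resilient}, and asked how
much resilience it takes before a solution becomes easy to find. They proposed
this as a way to trace the boundary between tractability and NP-hardness across
many problems.

For satisfiability, their answer was that no amount is enough. Their adversary
fixes the values of $r$ variables, and they proved that for $k\ge3$ and every
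$r<k$ it is NP-hard to satisfy a $k$-CNF formula that withstands this adversary.
For $r\ge k$ the question is vacuous, since the adversary can falsify a clause
outright. The difficulty is that a global budget can be spent in one place. It
has to be kept below $k$, and then it is too small to constrain a large formula
in a useful way.

In this paper the adversary has a separate budget in each clause. It may delete
$k-w$ literals from \emph{every} clause, and a formula is
\emph{$(k,w)$-resilient} if what remains is always satisfiable. Such a formula is
in particular $(k-w)$-resilient in the sense of Kun and Reyzin. The task is still
to satisfy the original formula. For $w=k$ this is $k$-SAT, and for $w=2$ it is
easy, because we can delete literals ourselves and solve a $2$-SAT instance. For
$w=3$ it is already unclear whether any value of $k$ makes it easy.

We prove that the transition occurs at $w=k^{1/2+o(1)}$. For fixed $k$ and $w$,
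there is a deterministic polynomial-time algorithm when $w\le\sqrt k/256$
(Theorem~\ref{thm:alg}), and the problem is NP-hard when $k\ge2$ and
$K\sqrt{k\log k}\le w\le k$, for an absolute constant $K$
(Theorem~\ref{thm:hard}). So enough resilience does make SAT easy, with no
assumption on the signs of the literals or on how often variables occur. On the
other hand, for large $k$ it is not enough that the formula survives the deletion
of any $99\%$ of each clause. A factor of $O(\sqrt{\log k})$ separates the two
bounds, and we do not close it.

Kun and Reyzin also remarked that it is not evident how to define resilience for
general CSPs. The local definition applies to any CSP whose constraints each
involve $k$ distinct variables, once we write one clause for each forbidden
tuple. We prove both theorems for clauses over any fixed finite alphabet. The
exponent $1/2$ is the same for all alphabets, and only the constant in the
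algorithmic bound changes.

After reviewing earlier work, we treat hypergraph $2$-coloring in
Section~\ref{sec:hyper}. There the boundary is linear in $k$, and the proof
introduces two tools that we need later. Section~\ref{sec:sat} defines locally
resilient SAT and gives the algorithm. Section~\ref{sec:hard} proves the hardness
theorem, and Section~\ref{sec:open} lists open problems. Throughout, $\log$ is in
base $2$ and $z_+=\max(z,0)$.

\subsection{Related work on resilience}

Hardness results for instances in which a bounded number of variables may be
fixed were also obtained by Gottlob~\cite{Go12} and by Abramsky, Gottlob and
Kolaitis~\cite{AGK13}. Ham and Jackson~\cite{HJ17} extended them to every finite
core template without a weak near-unanimity polymorphism, with the fixed values
subject to local compatibility conditions. For graph coloring, Kun and Reyzin let
the adversary add a bounded number of edges. Their conditional lower bound for
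that problem becomes unconditional by the recent work of Fei, Minzer and
Wang~\cite{FMW26}. In all of these notions of resilience, the adversary makes a
constant number of changes.

We take the distinction between global and local budgets from Sudakov and
Vu~\cite{SV08}, who studied it for random graphs. An adversary acting on all
clauses appears in the work of Szeider~\cite{Sz05} on recognizing formulas that
stay satisfiable under arbitrary changes of sign. The supermodels of Ginsberg,
Parkes and Roy~\cite{GPR98} express a different kind of robustness, which belongs
to a single solution. In our setting the solution may change completely with the
adversary's move. We are not aware of earlier work on the search problem for
$(k,w)$-resilient formulas.

\subsection{Previous work on satisfiability}

Two known classes of formulas are locally resilient, for quite different reasons.
The first consists of formulas with an assignment satisfying at least $g=k-w+1$
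literals in every clause. Austrin, Guruswami and H{\aa}stad~\cite{AGH17} proved
that satisfying such formulas is NP-hard if $g<k/2$ and is in P otherwise.
Brandts, Wrochna and \v{Z}ivn\'y~\cite{BWZ21} extended this to larger alphabets.
This is the closest work to ours. It gives hardness of our Boolean problem for
$w>k/2+1$, and the matching algorithm shows that this class can give no more
unless $\mathrm P=\mathrm{NP}$. Theorem~\ref{thm:hard} lowers the bound from
$k/2$ to $O(\sqrt{k\log k})$.

The second class consists of sparse formulas. If each variable occurs in at most
$2^w/(\mathrm{e}w)$ clauses, then the Lov\'asz Local Lemma~\cite{EL75} gives
resilience, and the algorithm of Moser and Tardos~\cite{MT10} finds a solution.
See Gebauer, Szab\'o and Tardos~\cite{GST16} for the limits of such occurrence
bounds.

A resilient formula need not belong to either class. Our algorithm shows that,
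when $w$ is a small enough multiple of $\sqrt k$, one can discard some values of
the variables so that the clauses not yet satisfied have sparse subclauses. The
idea of deducing sparsity from a random adversary goes back at least to Alon's
theorem on list coloring~\cite{Al00}. Our reduction starts from Label Cover, and
compares several neighbors of a vertex at once in the manner of
Feige~\cite{Fe98}.

\section{Resilient hypergraph coloring}\label{sec:hyper}

We start with a problem in which resilience forces sparsity everywhere.

\begin{prob}[locally resilient $2$-coloring]
A $k$-uniform hypergraph is \emph{$(k,w)$-resilient} if every hypergraph obtained
by replacing each edge with $w$ of its vertices is $2$-colorable. Given such a
hypergraph, find a $2$-coloring of it with no monochromatic edge.
\end{prob}

The first lemma turns a density bound on all subsets into an allocation of
variables to constraints. It is a standard consequence of the max-flow min-cut
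theorem.

\begin{lemma}[allocation]\label{lem:flow}
Let $\mathcal C$ and $X$ be finite sets, let $t,c\ge0$, and let $g(C,x)\ge0$ for
$C\in\mathcal C$ and $x\in X$. Write $g(C,S)=\sum_{x\in S}g(C,x)$, and suppose
that
\[
  \sum_{C\in\mathcal C}\bigl(g(C,S)-t\bigr)_+\le c|S|
  \qquad\text{for all }S\subseteq X.
\]
Then there are numbers $0\le f(C,x)\le g(C,x)$ with
$\sum_x(g(C,x)-f(C,x))\le t$ for every $C$, and $\sum_C f(C,x)\le c$ for every
$x$. If $g$, $t$ and $c$ are integral, an integral $f$ can be found in polynomial
time.
\end{lemma}
\begin{proof}
Join a source to each $C$ with capacity $d_C=(g(C,X)-t)_+$, each $C$ to each $x$
with capacity $g(C,x)$, and each $x$ to a sink with capacity $c$. Consider the
cut whose source side consists of the source, $\mathcal A\subseteq\mathcal C$ and
$S\subseteq X$. Its capacity is
\[
  \sum_{C\notin\mathcal A}d_C+\sum_{C\in\mathcal A}g(C,X\setminus S)+c|S|.
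\]
We have $c|S|\ge\sum_{C\in\mathcal A}(g(C,S)-t)_+$ and
$g(C,X\setminus S)+(g(C,S)-t)_+\ge d_C$, so this is at least $\sum_C d_C$. A
maximum flow therefore saturates all arcs leaving the source. Let $f(C,x)$ be its
value on the arc from $C$ to $x$. \hfill $\square$
\end{proof}

We state the second lemma over an alphabet $\Sigma=\{0,\dots,s-1\}$ with
$s\ge2$. As in~\cite{Ku07}, a \emph{literal} is a condition $x\ne a$ with
$a\in\Sigma$, and a \emph{clause} is a nonempty disjunction of literals on
distinct variables. For $s=2$ these are the usual Boolean literals and clauses.
We identify a clause with its set of literals.

\begin{fact}[Moser and Tardos~{\cite[Theorems 1.2 and 1.4]{MT10}}]
\label{fact:mt}
Consider finitely many events determined by independent random variables with
finite ranges. Write $B\sim B'$ if $B\ne B'$ and the two events depend on a
common variable. Suppose that there are numbers $y_B\in(0,1)$ and a constant
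$\varepsilon>0$ with
\[
  \Pr[B]\le(1-\varepsilon)\,y_B\prod_{B'\sim B}(1-y_{B'})
  \qquad\text{for every event }B.
\]
Then an assignment avoiding all the events can be found with at most
$\sum_B y_B/(1-y_B)$ resamplings in expectation. If each event has a bounded
number of neighbors under $\sim$, and its probability given any partial
assignment is computable in polynomial time, then such an assignment can be found
in deterministic polynomial time.
\end{fact}

\begin{lemma}[sparse formulas]\label{lem:lll}
Let $\psi$ be a list of clauses of size at most $k$, and give each variable $x$ a
nonempty set $D_x\subseteq\Sigma$. Suppose that $D_x\ne\{a\}$ whenever the literal
$x\ne a$ occurs in $\psi$, and that for every variable $x$,
\[
  \sum_{C\in\psi:\ x\text{ occurs in }C}2^{-|C|/2}\le\frac14 .
\]
Then we can find an assignment that satisfies $\psi$ and gives each $x$ a value in
$D_x$. This takes expected polynomial time, and deterministic polynomial time for
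fixed $k$ and $s$.
\end{lemma}
\begin{proof}
Choose each $x$ uniformly and independently from $D_x$, and let $y_C=2^{-|C|/2}$.
Each literal of $\psi$ is false with probability at most $1/2$. Grouping the
neighbors of $C$ by a shared variable gives
$\prod_{C'\sim C}(1-y_{C'})\ge(3/4)^{|C|}$. Hence
\[
  \Pr[C\text{ is false}]\le2^{-|C|}
  =\Bigl(\frac{2\sqrt2}{3}\Bigr)^{|C|}y_C\Bigl(\frac34\Bigr)^{|C|}
  \le0.95\,y_C\prod_{C'\sim C}(1-y_{C'}).
\]
Also $y_C\le1/4$, and $C$ has at most $k2^{k/2}$ neighbors. Now apply
Fact~\ref{fact:mt}. \hfill $\square$
\end{proof}

\begin{propn}\label{propn:hyper}
For fixed $k\ge w\ge2$, $2$-coloring a $(k,w)$-resilient hypergraph is in P if
$k\ge16w$, and is NP-hard if $k\le2w-3$.
\end{propn}
\begin{proof}
Cutting all edges down to a common size of at least $w$ preserves resilience, and
a proper coloring of the result is proper for the original. So it suffices to
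treat $k=16w$ and $k=2w-3$.

Let $k=16w$. Fix a vertex set $S$, and let $N$ be the number of edges with at
least $2w$ vertices in $S$. In each of these edges mark $2w$ vertices of $S$, and
independently keep a random $w$ of the marked vertices. Under any coloring of
$S$, some $w$ of the marked vertices have the same color, so the new edge is
monochromatic with probability at least $4^{-w}$. By resilience, some coloring of
$S$ is always proper on these $N$ new edges. Therefore
$2^{|S|}\exp(-4^{-w}N)\ge1$, and $N\le4^w|S|$.

Apply Lemma~\ref{lem:flow} with $g$ the incidence matrix, $t=2w$ and $c=k4^w$. It
selects at least $14w$ vertices from each edge, and selects no vertex more than
$k4^w$ times. Two Boolean clauses express that a selected set is not
monochromatic. Since $2k4^w2^{-7w}=32w2^{-5w}\le1/4$, Lemma~\ref{lem:lll} finds
the coloring.

Now let $k=2w-3$, so that $w\ge3$. Austrin, Guruswami and
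H{\aa}stad~\cite{AGH17} proved that for every $j\ge1$ it is NP-hard to $2$-color
a $(2j+1)$-uniform hypergraph, given that some coloring has at most $j+1$
vertices of each color in every edge. For $j=w-2$, such a hypergraph is
$(k,w)$-resilient. \hfill $\square$
\end{proof}

\section{Locally resilient SAT and an upper bound}\label{sec:sat}

Unlike resilient hypergraphs, resilient formulas can be arbitrarily dense, as any
formula without negations shows. In this section we separate the dense part of a
formula from the sparse part.

\subsection{Problem definition and remarks}

A \emph{$k$-CNF formula} over $\Sigma$ is a set of clauses with exactly $k$
literals each. For $1\le w\le k$, a \emph{$w$-shrinking} of it is a choice
$L=(L_C)$ of a subclause $L_C\subseteq C$ of size $w$ for every clause $C$. We
also regard $L$ as a formula.

\begin{prob}[locally resilient SAT]
A $k$-CNF formula is \emph{$(k,w)$-resilient} if all of its $w$-shrinkings are
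satisfiable. In \emph{$(k,w)$-resilient SAT} we are given such a formula and must
find an assignment satisfying it.
\end{prob}

Resilience is a promise, and the algorithm is not asked to verify it. For a CSP
written with one clause per forbidden tuple, the adversary strengthens each
constraint by replacing every forbidden tuple with its restriction to some $w$
coordinates.

\subsection{Observations}

\begin{obs}\label{obs:fix}
A $(k,w)$-resilient formula stays satisfiable if we fix the values of any set of
variables that has at most $k-w$ members in each clause.
\end{obs}
\begin{proof}
Some $w$-shrinking avoids the fixed variables. Any solution of it remains a
solution when their values are changed. \hfill $\square$
\end{proof}

In particular, local resilience implies the resilience of~\cite{KR14} with
$r=k-w$.

\begin{obs}\label{obs:mono}
Let $\varphi$ be $(k,w)$-resilient and let $w\le j\le k$. Then $\varphi$ is
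$(k,j)$-resilient. Moreover, every $j$-shrinking of $\varphi$ is
$(j,w)$-resilient, and its solutions satisfy $\varphi$.
\end{obs}

This holds because a shrinking of a shrinking is again a shrinking. It follows
that the problem can only get easier as $k$ increases or $w$ decreases.

\subsection{The algorithm}

\begin{thm}\label{thm:alg}
Fix $s\ge2$, $w\ge1$ and $k\ge2^{14}sw(w+\lceil\log s\rceil)$. Then
$(k,w)$-resilient SAT over an alphabet of size $s$ can be solved in deterministic
polynomial time. In particular, the Boolean problem is in P when
$w\le\sqrt k/256$.
\end{thm}

Put $h=w+\lceil\log s\rceil$. By Observation~\ref{obs:mono}, we may assume for the
rest of this section that $k=2^{14}swh$. Let $\varphi$ be a $(k,w)$-resilient
formula.

The algorithm plays the part of the adversary. It cannot solve the shrinkings
that it chooses, but it can solve a linear relaxation of them. A \emph{fractional
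assignment} gives each literal $\ell$ a number $q(\ell)\ge0$, with
$\sum_{a\in\Sigma}q(x\ne a)=1$ for every variable $x$. We think of $q(\ell)$ as
the probability that $\ell$ is \emph{false}, and write $p(\ell)=1-q(\ell)$. Both
functions extend to sets of literals by summation.

Call $q$ \emph{$(t,c)$-sparse} if there are numbers $0\le f(C,\ell)\le q(\ell)$,
for $\ell\in C\in\varphi$, such that for every clause $C$ and every variable $x$,
\begin{equation}\label{eq:sparse}
  \sum_{\ell\in C}\bigl(q(\ell)-f(C,\ell)\bigr)\le t
  \qquad\text{and}\qquad
  \sum_{(C',\ell):\ \ell\text{ is a literal on }x}f(C',\ell)\le c .
\end{equation}
That is, each clause charges all but $t$ of its false mass to its variables, and
no variable is charged more than $c$. Set
\[
  c_1=2sk\cdot16^w,\qquad c_2=2sk\cdot k^w,
\]
and call $q$ \emph{admissible} if it is both $(k/4,c_1)$-sparse and
$(w,c_2)$-sparse. These conditions are linear in $q$ and the two systems of
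charges, so the admissible $q$ form a convex set. The rest of the proof uses
resilience only through the following lemma.

\begin{lemma}[relaxation]\label{lem:relax}
For every $w$-shrinking $L$ of $\varphi$, there is an admissible $q$ with
$p(L_C)\ge1/2$ for every clause $C$. Such a $q$ can be found in polynomial time,
together with its charges.
\end{lemma}
\begin{proof}
The conditions form a linear program of polynomial size, so we only need to show
that it is feasible. Choose a random $w$-shrinking $\sigma$ as follows.
Independently for each $C$, let $\sigma_C=L_C$ with probability $1/2$, and
otherwise let $\sigma_C$ be a uniformly random $w$-subset of $C$. Let $\alpha$ be
the lexicographically first solution of $\sigma$, and define
$q(\ell)=\Pr[\alpha\text{ falsifies }\ell]$. With probability at least $1/2$ some
literal of $L_C$ is true, and so $p(L_C)\ge1/2$.

Fix $t\in\{k/4,w\}$ and a set $S$ of variables. Let $C[S]$ be the set of literals
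of $C$ on variables in $S$. For $\eta\in\Sigma^S$, let $N(\eta)$ be the number of
clauses $C$ for which $\eta$ falsifies at least $t$ literals of $C[S]$. For each
such clause, independently, $\sigma_C$ consists only of literals falsified by
$\eta$ with probability at least
\[
  \kappa=\frac12\binom tw\Big/\binom kw .
\]
If this happens for even one clause, then $\alpha|_S\ne\eta$. Hence
$\Pr[\alpha|_S=\eta]\le\exp(-\kappa N(\eta))$. A random element of $\Sigma^S$ has
entropy at most $|S|\ln s$, and so
\[
  \kappa\,\mathbb E\bigl[N(\alpha|_S)\bigr]
  \le\sum_\eta\Pr[\alpha|_S=\eta]\,\ln\frac1{\Pr[\alpha|_S=\eta]}
  \le|S|\ln s\le s|S|.
\]
Let $F_C$ be the number of literals of $C[S]$ falsified by $\alpha$. Its
expectation is $q(C[S])$, so by convexity
\[
  \sum_C\bigl(q(C[S])-t\bigr)_+
  \le\sum_C\mathbb E\bigl[(F_C-t)_+\bigr]
  \le k\,\mathbb E\bigl[N(\alpha|_S)\bigr]
  \le\frac{sk}{\kappa}\,|S|.
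\]
This holds for every $S$, so $q$ is $(t,sk/\kappa)$-sparse by
Lemma~\ref{lem:flow}. For $t=w$ we have $1/\kappa\le2k^w$. For $t=k/4$, the bounds
$\binom kw\le(\mathrm{e}k/w)^w$ and $\binom tw\ge(t/w)^w$ give
$1/\kappa\le2\cdot16^w$. Thus $q$ is admissible. \hfill $\square$
\end{proof}

We will round an average of admissible assignments by discarding the values whose
probability is below a threshold $\theta$. Two requirements compete. A clause
whose literals are mostly false must not lose too many of them, and by choosing
the shrinkings adaptively we can protect it when $\theta$ is at most about $1/w$.
A clause whose literals are mostly true must either become satisfied or charge
many variables, which needs $\theta$ to be at least about $w/k$. The two
requirements are compatible when $k$ is at least about $w^2$.

\begin{proof}[of Theorem~\ref{thm:alg}]
Let $R=128h$ and $\theta=1/(4sR)$. We apply Lemma~\ref{lem:relax} in $R$ rounds,
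obtaining admissible $q_1,\dots,q_R$. Write $p_i=1-q_i$.

\emph{Choosing windows.} In the first round we use an arbitrary shrinking. Call a
clause $C$ \emph{weak} if $q_1(C)\ge k/2$, and \emph{strong} otherwise. Let $f$ be
the charges showing that $q_1$ is $(k/4,c_1)$-sparse. A weak clause has
$\sum_{\ell\in C}f(C,\ell)\ge k/4$. Each term is at most $1$, and the terms below
$1/8$ contribute at most $k/8$. So at least $k/8\ge31h$ of its literals have
$f(C,\ell)\ge1/8$. Choose $31h$ of them as the \emph{window} $W_C$.
By~\eqref{eq:sparse}, each variable occurs in at most $8c_1$ windows.

\emph{Choosing shrinkings.} At any point, the \emph{mass} $m(\ell)$ of a literal
is the sum of $p_i(\ell)$ over the rounds completed so far. In each of the rounds
$2,\dots,R$ we choose $L$ by the following rule. If $C$ is weak and $W_C$ has at
least $w$ literals of mass less than $1$, then $L_C$ consists of $w$ such
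literals. In all other cases $L_C$ is arbitrary.

We claim that at the end each window has fewer than $w$ literals of mass less
than $1$. Suppose that $W_C$ does not. Masses never decrease, so in each of the
rounds $2,\dots,R$ the literals of $L_C$ started with mass less than $1$, and
hence finished with mass less than $2$. Each such round $i$ therefore increased
\[
  \sum_{\ell\in W_C}\min(m(\ell),2)
\]
by at least $p_i(L_C)\ge1/2$. But this sum is at most $62h<(R-1)/2$, a
contradiction.

\emph{Rounding.} Let $q=\frac1R\sum_i q_i$ and $p=1-q$. Averaging the
corresponding charges gives charges $f'$ showing that $q$ is $(w,c_2)$-sparse.
Define
\[
  D_x=\{a\in\Sigma:\ q(x\ne a)\ge\theta\}.
\]
This set is nonempty because $\theta\le1/s$. Call a literal $\ell$ \emph{open} if
$p(\ell)\ge1/(4R)=s\theta$. If $x\ne a$ is open, then
$\sum_{a'\ne a}q(x\ne a')\ge s\theta$, so $D_x$ contains a value other than $a$.
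We now build a list $\psi$ of subclauses, all made of open literals.

If $C$ is weak, then at least $31h-w\ge30h$ literals of $W_C$ have mass at least
$1$. These literals are open. Add a subclause consisting of $30h$ of them to
$\psi$.

If $C$ is strong and contains a literal $x\ne a$ with $q(x\ne a)<\theta$, then
$a\notin D_x$. Every assignment with values in the sets $D_x$ satisfies $C$, and
we add nothing to $\psi$.

In the remaining case, $C$ is strong and $q(\ell)\ge\theta$ for all $\ell\in C$.
Since $q_1(C)<k/2$, fewer than $2k/3$ of its literals have $q_1(\ell)>3/4$. Hence
more than $k/3$ have $p_1(\ell)\ge1/4$, and these are open. A literal with
$f'(C,\ell)<\theta/2$ has $q(\ell)-f'(C,\ell)>\theta/2$, so
by~\eqref{eq:sparse} there are at most $2w/\theta=k/16$ such literals. As
$k/3-k/16>k/4$, we can choose $k/4$ open literals of $C$ with
$f'(C,\ell)\ge\theta/2$. Add this subclause to $\psi$. Each variable occurs in at
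most $2c_2/\theta$ subclauses of this kind.

\emph{Finishing.} Any solution of $\psi$ with values in the sets $D_x$ satisfies
$\varphi$. Lemma~\ref{lem:lll} finds one, provided that
\begin{equation}\label{eq:load}
  8c_1\,2^{-15h}+\frac{2c_2}{\theta}\,2^{-k/8}\le\frac14 .
\end{equation}
We have $h\ge2$, $w\le h-1$, $s\le2^{h-w}$ and $wh\le h(h-1)\le2^h$. Therefore
\[
  8c_1=2^{18}s^2wh\,2^{4w}\le2^{18+3h+2w}\le2^{16+5h},
\]
and the first term of~\eqref{eq:load} is at most $2^{16-10h}\le1/16$. Next,
$k\le2^{14+2h}\le2^{9h}$, and so
\[
  2c_2/\theta=2^{11}s^2h\,k^{w+1}\le k^{w+3}\le2^{36wh}.
\]
Since $k/8\ge2^{12}wh$, the second term is also at most $1/16$.
\hfill $\square$
\end{proof}

Only the derandomization in Lemma~\ref{lem:lll} needs the parameters to be fixed.
If $s$, $w$ and $k$ are part of the input and satisfy the same inequality, the
randomized version runs in expected polynomial time.

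\section{NP-hardness of locally resilient SAT}\label{sec:hard}

\begin{thm}\label{thm:hard}
There is an absolute constant $K$ with the following property. Fix $s,k\ge2$ and
$w$ with $K\sqrt{k\log k}\le w\le k$. Then it is NP-hard to distinguish
$(k,w)$-resilient $k$-CNF formulas over an alphabet of size $s$ from
unsatisfiable ones. In particular, $(k,w)$-resilient SAT is NP-hard.
\end{thm}

Our Boolean formulas have two kinds of clauses. The \emph{row clauses} are
disjoint and contain no negations. They force some variables to be true, and the
adversary has a large say in which ones. The \emph{conflict clauses} contain only
negations. In the resilient case, we answer the adversary's move on the rows with
an assignment that makes fewer than $w$ variables true in each conflict clause.
Its move on the conflict clauses is then irrelevant.

We reduce from Label Cover. An instance consists of a bipartite graph $(U,V,E)$, a
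set of labels $[Q]=\{1,\dots,Q\}$, and a map $\pi_e:[Q]\to[Q]$ for each edge $e$.
A labeling $\lambda:U\cup V\to[Q]$ satisfies the edge $e=(u,v)$ if
$\pi_e(\lambda(u))=\lambda(v)$. The PCP theorem~\cite{ALMSS98,AS98} and the
parallel repetition theorem~\cite{Ra98} give the following.

\begin{fact}\label{fact:lc}
There is an absolute constant $\gamma$ such that for every $\delta\in(0,1/2]$
there is a $Q\le\delta^{-\gamma}$ for which the following problem is NP-hard.
Given a Label Cover instance with labels $[Q]$, decide whether some labeling
satisfies all edges, or every labeling satisfies at most a $\delta$ fraction of
them.
\end{fact}

Take $\delta=k^{-7}$ and the corresponding $Q\le k^{7\gamma}$. Set
\[
  K=\sqrt{6(7\gamma+6)},\qquad A=\log(Qk^6),\qquad
  b=\lfloor w/2\rfloor,\qquad t=\lceil k/b\rceil .
\]
The hypothesis of the theorem gives $6kA\le w^2\le k^2$. It follows that
$Q\le2^k$ and $w\ge2$, and hence that $b\ge w/3$ and $2\le t\le k$. Since
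$t-1<k/b\le3k/w$, we also have
\begin{equation}\label{eq:budget}
  b+(t-1)A<\frac w2+\frac{3kA}{w}\le w .
\end{equation}

We encode labels by subsets of the grid $[b]\times[k]$, which has $b$ rows of $k$
cells. A \emph{transversal} is a set with exactly one cell in each row. Each label
gets many codewords, so that the adversary cannot rule out any label. At the same
time, each transversal resembles the codewords of only a few labels.

\begin{lemma}[resilient code]\label{lem:code}
There are families $\mathcal B_1,\dots,\mathcal B_Q$ of subsets of
$[b]\times[k]$ with the following two properties.
\begin{enumerate}
\item[(a)] For every label $z$ and every choice of $w$ cells in each row, some
$B\in\mathcal B_z$ contains a chosen cell from every row.
\item[(b)] For every transversal $T$, the set
\[
  \Lambda(T)=\{z\in[Q]:\ |B\cap T|\ge A\text{ for some }B\in\mathcal B_z\}
\]
has fewer than $k$ elements.
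\end{enumerate}
\end{lemma}
\begin{proof}
Let each family consist of $k^3$ random sets. Every cell belongs to every set
independently with probability $\beta=\ln(2b)/w<1$.

Fix a choice of $w$ cells in each row. A random set misses the chosen cells of a
given row with probability $(1-\beta)^w\le1/(2b)$. So it contains a chosen cell
from every row with probability at least $1/2$. There are at most $2^{k^2}$
choices and $Q\le2^k$ labels, so (a) fails with probability at most
$2^{k+k^2-k^3}\le1/4$.

Fix a transversal $T$. A random set $B$ has
$\mathbb E\bigl[2^{|B\cap T|}\bigr]=(1+\beta)^b\le\exp(\beta b)\le k$. By Markov's
inequality, $\Pr[\,|B\cap T|\ge A\,]\le k2^{-A}=1/(Qk^5)$. Thus each label belongs
to $\Lambda(T)$ with probability at most $1/(Qk^2)$, independently of the other
labels, and
\[
  \Pr[\,|\Lambda(T)|\ge k\,]\le Q^k(Qk^2)^{-k}=k^{-2k}.
\]
There are $k^b\le k^k$ transversals, so (b) fails with probability at most
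$k^{-k}\le1/4$. Both properties therefore hold with positive probability.
\hfill $\square$
\end{proof}

The code depends only on $k$ and $w$, so it can be built into a deterministic
reduction.

\begin{proof}[of Theorem~\ref{thm:hard}]
We first take $s=2$. Given a Label Cover instance, create a \emph{block} $(u,i)$
for every $u\in U$ and $i\in[t]$. Each block is a grid $[b]\times[k]$ of fresh
Boolean variables. The formula $\varphi$ has the following clauses.

\emph{Row clauses.} For each row of each block, include the disjunction of the
$k$ variables in that row.

\emph{Conflict clauses.} Consider any $v\in V$, any sequence of edges
$e_i=(u_i,v)$ for $i\in[t]$, with repetitions allowed, and any transversals
$T_1,\dots,T_t$ for which the sets
\[
  \pi_{e_1}(\Lambda(T_1)),\ \dots,\ \pi_{e_t}(\Lambda(T_t))
\]
are pairwise disjoint. Place $T_i$ in the block $(u_i,i)$. These $t$ blocks are
distinct, so we obtain $tb\ge k$ distinct variables. Include the disjunction of
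the negations of the first $k$ of them.

There are at most $|E|^tk^{bt}$ conflict clauses, so $\varphi$ is a $k$-CNF
formula that can be constructed in polynomial time.

\emph{Resilience.} Suppose that $\lambda$ satisfies every edge, and let $L$ be any
$w$-shrinking of $\varphi$. In the block $(u,i)$, it keeps $w$ cells of each row.
By Lemma~\ref{lem:code}(a), some $B_{u,i}\in\mathcal B_{\lambda(u)}$ contains a
kept cell from every row. Make the variables of $B_{u,i}$ true and the rest of the
block false. This satisfies all of the shrunken row clauses.

Now consider a conflict clause, in the notation above. If
$|B_{u_i,i}\cap T_i|\ge A$, then $\lambda(u_i)\in\Lambda(T_i)$, and so
$\lambda(v)\in\pi_{e_i}(\Lambda(T_i))$. By disjointness, this happens for at most
one index $i$. One transversal contains at most $b$ true variables, so the clause
has at most $b+(t-1)A$ false literals. By~\eqref{eq:budget} this is less than $w$.
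Hence every $w$ literals of the clause include a true one. So $L$ is satisfiable,
and $\varphi$ is $(k,w)$-resilient.

\emph{Soundness.} Suppose that $\varphi$ has a satisfying assignment. By the row
clauses, each block $(u,i)$ has a transversal $T_{u,i}$ consisting of true
variables. Let
\[
  \Lambda_u=\bigcup_{i\in[t]}\Lambda(T_{u,i}).
\]
By Lemma~\ref{lem:code}(b), $|\Lambda_u|\le tk\le k^2$. Say that two edges
$e=(u,v)$ and $e'=(u',v)$, possibly equal, \emph{agree} if $\pi_e(\Lambda_u)$
meets $\pi_{e'}(\Lambda_{u'})$.

In any sequence of $t$ edges $e_i=(u_i,v)$ at one vertex $v$, two of the terms
agree. Otherwise the transversals $T_{u_i,i}$ would define a conflict clause all
of whose variables are true. Apply this to $t$ independent uniformly random edges
at $v$. By a union bound, two independent random edges at $v$ agree with
probability at least $1/\binom t2\ge k^{-2}$.

Define a random labeling as follows. Give each $u\in U$ a uniformly random label
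from $\Lambda_u$. For each $v\in V$, independently choose a uniformly random edge
$e'=(u',v)$ and a fresh uniformly random $z\in\Lambda_{u'}$, and give $v$ the label
$\pi_{e'}(z)$. Whenever there is nothing to choose from, use an arbitrary label.
Let $e$ be a uniformly random edge at $v$. It agrees with $e'$ with probability at
least $k^{-2}$, and in that case it is satisfied with probability at least
$k^{-4}$. This holds at every non-isolated $v$. So some labeling satisfies at
least a $k^{-6}>\delta$ fraction of all edges. With Fact~\ref{fact:lc}, this
proves the theorem for $s=2$.

\emph{Larger alphabets.} Read the value $0$ as false and every other value as
true. A row clause becomes $\bigvee_j(x_j\ne0)$. A conflict clause on
$x_1,\dots,x_k$ becomes the $(s-1)^k$ clauses $\bigvee_j(x_j\ne a_j)$ in which
every $a_j$ is nonzero. The new formula is satisfiable exactly when $\varphi$ is.
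In the proof of resilience we use the same assignments, with values $0$ and $1$.
Such an assignment can falsify $x_j\ne a_j$ only if $x_j=1$, so it again falsifies
fewer than $w$ literals of each new conflict clause. \hfill $\square$
\end{proof}

\section{Discussion and open problems}\label{sec:open}

Assuming $\mathrm P\ne\mathrm{NP}$, our theorems place the largest tractable $w$
between $\Omega(\sqrt k)$ and $O(\sqrt{k\log k})$ for every fixed alphabet. The
main question left is the exact order. One source of the logarithm is that our
random codewords need density about $(\log w)/w$ to meet the adversary's choices
in all rows at once. The linear program in Section~\ref{sec:sat} only sees that
density $1/w$ is needed. We made no attempt to optimize constants, and our results
say little about small parameters. For instance, Theorem~\ref{thm:alg} shows that
$(k,3)$-resilient SAT is in P for large $k$, but we do not know the complexity of
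the case $k=4$.

One can also weaken the adversary. Suppose that we are only promised that a
uniformly random $w$-shrinking is satisfiable with high probability.
Theorem~\ref{thm:hard} still applies, but our algorithm depends on choosing its
shrinkings adaptively. Is the problem still tractable when $k$ is large enough in
terms of $w$?

Finally, the same kind of adversary gives a boundary at $\Theta(k)$ for hypergraph
$2$-coloring and at $k^{1/2+o(1)}$ for satisfiability. It would be interesting to
know which other orders of growth occur, and which property of the constraints
decides between them.

\end{document}
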